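\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathsf T}
\newcommand{\wb}{\mathsf b}
\newcommand{\wc}{\mathsf c}
\newcommand{\Uad}{U_{\rm ad}}
\newcommand{\Yad}{Y_{\rm ad}}

\title{When is duality necessary in reduced optimality systems for output-constrained control of switched linear systems?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balancing-based reduction produces a reduced adjoint that is dual to the reduced state equation. The reduced optimality system is then uniquely solvable for all references, weights, convex input constraints, and Moreau--Yosida-regularized output constraints. We ask which independently reduced state and adjoint models, with controllable and observable modes, have the same property. For time-invariant models with scalar input and output and a common order of at least five, there are exactly three possibilities. The models are dual up to discounting and a positive gain, or, up to a common sign, they are both parallel or both series connections of first-order systems with real poles and positive gains. This classification fails at order four. For switched models with invertible transitions, duality up to positive time weights is necessary in two cases: right-invertible modes with at least two independent inputs, and scalar models of a common order of at least three with one dominantly oscillatory mode. In these settings, every other pair admits multiple solutions for large penalty parameters and suitable data, however accurate the two models are.
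\end{abstract}

\noindent\textbf{Key words.} Switched linear systems, model reduction, optimal control, adjoint mismatch, total positivity.

\noindent\textbf{MSC codes.} 49K15, 93B11, 93C30, 15B48

\section{Introduction}
Our reduced-order models are \emph{switched linear systems} (SLS)
\begin{equation}\label{eq:sls}
\Sigma\quad\left\{\begin{aligned}
\dot x(t)&=A_{\sigma(t)}x(t)+B_{\sigma(t)}u(t),\qquad x(0)=0,\\
x(t^+)&=K_{\sigma(t^+),\sigma(t^-)}x(t^-),\\
y(t)&=C_{\sigma(t)}x(t),
\end{aligned}\right.
\end{equation}
with $x(t)\in\R^r$, $u(t)\in\R^m$, $y(t)\in\R^p$, and $K_{j,j}=I$. Invertible mass matrices have been absorbed into the coefficients. The signal $\sigma$ takes values in $\{1,\dots,L\}$ and has finitely many jumps in $(0,T)$. We write $y=G_\sigma u$. The operator $G_\sigma$ has a bounded kernel $g_\sigma(t,s)$, which vanishes for $t<s$.

Let $\Uad\subseteq\R^m$ and $\Yad\subseteq\R^p$ be nonempty, closed, and convex, with projections $P_U$ and $P_Y$ acting pointwise in time. Kartmann, Manucci, Unger, and Volkwein \cite{KMUV} minimize the \emph{Moreau--Yosida} (MY) regularized cost
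\begin{equation}\label{eq:cost}
\int_0^T\Bigl(\tfrac12|y-y_{\rm d}|^2+\tfrac\gamma2|y-P_Yy|^2+\tfrac\lambda2|u-u_{\rm d}|^2\Bigr)\,dt
\end{equation}
subject to $u(t)\in\Uad$, where $\lambda,\gamma>0$ and $y_{\rm d},u_{\rm d}\in L^2$. Their aim is to reuse one reduced model for all configurations
\[
\mu=(\sigma,y_{\rm d},u_{\rm d},\Uad,\Yad,\lambda,\gamma,T).
\]
They prove that piecewise balanced reduction commutes with the derivation of the optimality system \cite[Sec.~3.2]{KMUV}: reducing the full-order adjoint gives the adjoint of the reduced model.

A general first-optimize-then-reduce method need not have this property. Its reduced adjoint is the adjoint of a second SLS $\hat\Sigma$, of order $\hat r$, and it leads to the system
\begin{equation}\label{eq:os}
y=G_\sigma u,\qquad
q=\hat G_\sigma^*\bigl(y-y_{\rm d}+\gamma(y-P_Yy)\bigr),\qquad
u=P_U(u_{\rm d}-q/\lambda).
\end{equation}
We call $(\Sigma,\hat\Sigma)$ \emph{compatible} if \eqref{eq:os} has exactly one solution for every $\mu$. This is the least one must ask of a reduced solution operator that is to be reused. Our question is the converse of the commutativity theorem: \emph{does compatibility force the two reduced equations to be dual?}

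Some freedom is evident. We call $\hat\Sigma$ a \emph{rescaling} of $\Sigma$ if $\hat r=r$ and
\begin{equation}\label{eq:resc}
\hat A_j=S_j(A_j+\alpha_jI)S_j^{-1},\quad \hat B_j=S_jB_j,\quad
\hat C_j=c_jC_jS_j^{-1},\quad \hat K_{i,j}=k_{i,j}S_iK_{i,j}S_j^{-1}
\end{equation}
with invertible $S_j$, real $\alpha_j$, and positive $c_j,k_{i,j}$. A rescaling only inserts positive time weights into \eqref{eq:cost}. The issue is whether anything else is possible.

\subsection{Literature review}
The order of approximation and optimization is a classical topic \cite{HPUU}; see \cite{BBS} for a recent first-optimize-then-reduce method. The balancing method used in \cite{KMUV} is due to Manucci and Unger \cite{MU}. The result of \cite{KMUV} makes duality available, but does not address its necessity.

In imaging, systems such as \eqref{eq:os} are studied under the name \emph{adjoint mismatch} \cite{CCPS,EH,LS}. That work gives convergence and error estimates under sufficient conditions, typically that the mismatch is small relative to the regularization. We instead fix the two models and let the configuration vary.

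In finite dimensions, injectivity of a map for all choices of positive diagonal factors is governed by the signs of products of minors; see M\"uller et al.~\cite{MFRCSD} and the references there. Our criterion in Section~\ref{sec:crit} transfers this idea to \eqref{eq:os}. The main work is then to decide when two dynamical systems have minors of the same signs.

Series and parallel connections of first-order systems are the classical totally positive systems, in the Toeplitz and the Hankel sense, respectively \cite{GS,Karlin}. There, positivity of the minors is the hypothesis. Here no signs are prescribed, and the two classes appear as the only systems of order at least five that are not determined, among systems of that order and up to rescaling, by the signs of their minors. We are not aware of an earlier rigidity result of this kind.

\subsection{Outline and main contributions}
All necessity results use the following assumption. Stability is not required.
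\begin{assumption}\label{ass:min}
Every mode of $\Sigma$ and of $\hat\Sigma$ is controllable and observable.
\end{assumption}

First, Theorem~\ref{thm:crit} shows that, for right-invertible modes, compatibility forces corresponding minors of $g_\sigma$ and $\hat g_\sigma$ to have nonnegative products. For $m=p=1$ this condition is also sufficient.

Second, Theorem~\ref{thm:class} lists all compatible pairs with $L=m=p=1$ and $r=\hat r\ge5$. Besides rescalings, there are exactly two families, the parallel and the series connections. Within each family, the poles and the sizes of the gains of the two models can be unrelated.

Third, Theorem~\ref{thm:sw} treats SLS with invertible transitions. Only rescalings are compatible if all modes of $\Sigma$ are right invertible with $\operatorname{rank}B_j\ge2$. The same holds if $m=p=1$, $r=\hat r\ge3$, and one mode has no real eigenvalue of maximal real part.

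Finally, Section~\ref{sec:ex} constructs further compatible pairs of order four. Thus the bound five cannot be lowered.

\subsection{Notation}
Hats mark quantities of $\hat\Sigma$. We omit the mode index when one mode is considered, and then put $g(t)=Ce^{tA}B$ for all $t\in\R$ and $H(z)=C(zI-A)^{-1}B$. A mode is \emph{right invertible} if the rational matrix $H$ has rank $p$. We write $x\parallel x'$ for linear dependence, and $[x]$ for the projective class of $x\ne0$. \emph{Generic} means outside countably many zero sets of nontrivial real-analytic functions. A generic segment has generic endpoints. A function has \emph{constant sign} if it is everywhere nonnegative or everywhere nonpositive.

\section{A sign criterion for unique solvability}\label{sec:crit}
We begin with the pairs for which \eqref{eq:os} still comes from an optimization problem.

\begin{proposition}[Rescalings]\label{prop:resc}
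If $\hat\Sigma$ is a rescaling of $\Sigma$, then the pair is compatible.
\end{proposition}
\begin{proof}
Let $b(t)$ be $\exp\int_0^t\alpha_{\sigma(s)}\,ds$ times the product of the factors $k_{i,j}$ of the switches before $t$, and let $a=c_\sigma b$. Then $\hat g_\sigma(t,s)=a(t)g_\sigma(t,s)/b(s)$. Hence \eqref{eq:os} is the optimality system for \eqref{eq:cost} with the weight $a$ on the first two terms and $b$ on the third. That problem is strongly convex.
\end{proof}

Take $2k$ distinct times $s_1,\dots,s_k,t_1,\dots,t_k\in(0,T)$ that are not switching times, and vectors $v_j\in\R^m$, $w_i\in\R^p$. Define the minors
\begin{equation}\label{eq:minor}
M=\det\bigl[w_i^\T g_\sigma(t_i,s_j)v_j\bigr]_{i,j=1}^k,\qquad
\hat M=\det\bigl[w_i^\T\hat g_\sigma(t_i,s_j)v_j\bigr]_{i,j=1}^k .
\end{equation}
The pair is \emph{sign coherent} if $M\hat M\ge0$ for all $\sigma$, $T$, $k$, times, and vectors.

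\begin{theorem}[Sign criterion]\label{thm:crit}
\leavevmode
\begin{enumerate}
\item[(i)] If $m=p=1$ and the pair is sign coherent, then it is compatible.
\item[(ii)] Suppose that every mode of $\Sigma$ is right invertible and that the pair is not sign coherent. Then, for every $\lambda>0$ and all sufficiently large $\gamma$, there are $\sigma$, $T$, compact polytopes $\Uad,\Yad$, and bounded references for which \eqref{eq:os} has at least two solutions.
\end{enumerate}
\end{theorem}
\begin{proof}
Drop the index $\sigma$ and write \eqref{eq:os} as $u=F(u)$. The operators $G,\hat G$ are Hilbert--Schmidt, and $F$ is continuous and compact on $L^2$.

(i) Scalar projections are nondecreasing and nonexpansive. Hence
\[
F(u)-F(u')=-N(u-u'),\qquad N=d_1\hat G^*d_2G,
\]
with multipliers $0\le d_1\le1/\lambda$ and $1\le d_2\le1+\gamma$ depending on $u,u'$. The trace norm $\|N\|_1$ is bounded uniformly in $u,u'$. For $0\le\vartheta\le1$, the Fredholm expansion and the Cauchy--Binet formula give, with $v_j=w_i=1$,
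\[
\det(I+\vartheta N)=1+\sum_{k\ge1}\frac{\vartheta^k}{k!^2}\iint M\hat M\prod_jd_1(s_j)\prod_id_2(t_i)\,ds\,dt\ge1 .
\]
The inequality $\|(I+N)^{-1}\|\le e^{\|N\|_1}/|\det(I+N)|$ \cite[Ch.~V, \S5]{GK} therefore bounds $(I+\vartheta N)^{-1}$ uniformly. This proves uniqueness. Taking $u'=0$, it also bounds all solutions of $u=\vartheta F(u)$, so Schaefer's theorem gives existence.

(ii) Fix data with $M\hat M<0$ and unit vectors $v_j,w_i$. Let $\mathbf M,\hat{\mathbf M}$ be the matrices in \eqref{eq:minor}, and choose $\zeta>0$ with $\det(I+\frac\zeta2\hat{\mathbf M}^\T\mathbf M)<0$. Let $I_j\ni s_j$ and $J_i\ni t_i$ be intervals of length $\varepsilon=(\lambda\zeta/\gamma)^{1/2}$, and put
\[
D_1^0=\tfrac12\sum_j1_{I_j}v_jv_j^\T,\qquad D_2^0=\sum_i1_{J_i}w_iw_i^\T .
\]
For bounded matrix multipliers $D_1,D_2$, define
\[
\Delta(D_1,D_2)=\det\bigl(I+\lambda^{-1}D_1\hat G^*(I+\gamma D_2)G\bigr).
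\]
Compress the operator in $\Delta(D_1^0,D_2^0)$ to the range of $D_1^0$, and stretch all intervals to unit length. As $\gamma\to\infty$, the term without $\gamma$ tends to zero in trace norm. The other term tends to $\frac\zeta2\hat{\mathbf M}^\T\mathbf M$ acting on the constants. Thus $\Delta(D_1^0,D_2^0)<0$ for large $\gamma$, which we now fix. This inequality persists for uniformly bounded symmetric multipliers with $D_1\to D_1^0$ weakly$^*$ and $D_2\to D_2^0$ in measure, because $GD_1\hat G^*(I+\gamma D_2)$ then converges in trace norm.

Next, $G$ has dense range. Indeed, let $G^*w=0$. On the last switching interval, multiplication by a strictly proper rational matrix $R$ with $RH^\T=z^{-l}I$ shows that an iterated integral of $w$ vanishes. So $w=0$ there, and we continue backwards. We can therefore choose a step function $u_0$ with $Gu_0$ as close in $L^2$ to $2\sum_i1_{J_i}w_i$ as we wish.

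Let $\Uad$ be the sum of the segments $[-v,v]$, where $v$ runs through the $v_j$ and the coordinate vectors. It has a pair of opposite edges parallel to each $v_j$; for $m=1$ it is its own edge. Choose $\beta>0$ with $2\beta u_0(t)\in\Uad$ for all $t$. By rapid oscillation we obtain step functions $u\rightharpoonup\beta u_0$ with the following values. On a finely distributed half of each $I_j$, the function $u$ alternates between the midpoints of the two edges parallel to $v_j$. Elsewhere its values are vertices. Let $D_1(t)$ be $v_jv_j^\T$ in the first case and $0$ in the second. Then $D_1\to D_1^0$ weakly$^*$, and $y=Gu\to\beta Gu_0$ in $L^2$.

Let $Y_0$ be defined by $|w^\T y|\le1$, where $w$ runs through the $w_i$ and the coordinate vectors, and put $\Yad=\beta Y_0+\eta$. By Fubini's theorem we can choose $\eta$ arbitrarily small such that $P_Y$ is affine near $y(t)$ for almost every $t$. The derivative of $y\mapsto y-P_{Y_0}y$ is $w_iw_i^\T$ near $2w_i$ and zero near $0$. Hence $D_2=I-P_Y'(y)$ can be made to equal $D_2^0$ outside an arbitrarily small set. We fix these choices so that $\Delta(D_1,D_2)<0$.

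Finally, take $y_{\rm d}=0$, define $q$ by \eqref{eq:os}, and set $u_{\rm d}=u+q/\lambda+\nu$. Here $\nu$ is a step function with $\nu(t)$ in the relative interior of the normal cone of $\Uad$ at $u(t)$. Then $F(u)=u$, and $P_U$ is affine with derivative $D_1(t)$ on a ball of fixed radius around $u(t)+\nu(t)$. Since $G$ and $\hat G^*$ map $L^2$ into $L^\infty$, dominated convergence shows that $F$ is Fr\'echet differentiable at $u$, with
\[
\det(I-F'(u))=\Delta(D_1,D_2)<0 .
\]
So $u$ is an isolated fixed point of Leray--Schauder index $-1$ \cite[\S8]{Deimling}. Since $F$ has bounded range, the degree of $I-F$ on a large ball is $1$. There is thus a second fixed point.
\end{proof}

\begin{remark}[Role of the penalty and of the two constraints]\label{rem:both}
Let $\delta u$, $\delta y$, $\delta w$ be the differences of $u$, $y$, and $y+\gamma(y-P_Yy)$ for two solutions. Then
\[
\lambda\|\delta u\|^2\le-\langle\delta w,\hat G_\sigma\delta u\rangle,\qquad
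\langle\delta w,\delta y\rangle\ge\|\delta w\|^2/(1+\gamma).
\]
Hence uniqueness holds if $(1+\gamma)\|G_\sigma-\hat G_\sigma\|^2<4\lambda$, a condition of the type found in \cite{LS}. For accurate models, failure therefore requires a large ratio $(1+\gamma)/\lambda$.

The two constraints must also act together. Let $L=m=p=1$ and $\hat H(z)=H(z)(z+a)/(z+b)$ with $a,b>0$, which moves a pole of $H$ from $-a$ to $-b$. The last factor defines an operator $W$ with $\langle Wf,f\rangle\ge0$ that commutes with $G$. If $\Yad=\R$, then $\lambda\|\delta u\|^2\le-\langle\delta y,W\delta y\rangle\le0$. If $\Uad=\R$, then $\lambda\langle\delta w,\delta y\rangle=-\langle G^*\delta w,W^*G^*\delta w\rangle\le0$. Uniqueness follows in both cases, for every $\lambda$ and $\gamma$.
\end{remark}

\section{Classification of models with scalar input and output}\label{sec:siso}
In this section $m=p=1$ and Assumption~\ref{ass:min} holds. By Theorem~\ref{thm:crit}, compatibility is then equivalent to sign coherence.

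\subsection{Minors and words}
Matrices act on the exterior algebra $\bigoplus_k\Lambda^k\R^r$ through their compounds. Let $\wb$ be left exterior multiplication by $B$, and let $\wc$ be contraction with $C$. Then
\begin{equation}\label{eq:car}
\wb^2=\wc^2=0,\qquad \wb\wc+\wc\wb=CB .
\end{equation}
List the times in \eqref{eq:minor} chronologically, and write $\wb$ for each input time $s_j$ and $\wc$ for each output time $t_i$. This gives a \emph{word} $P$, together with the \emph{gaps} between consecutive times. Start with $1\in\Lambda^0$, apply the letters in chronological order, and apply the state-transition matrix during each gap. We call the current degree the \emph{level}, and the resulting number $M_P$.

Move each $\wc$ past the earlier letters, as in Wick's theorem. Each pair $s_j<t_i$ contributes the anticommutator $g_\sigma(t_i,s_j)$, and we obtain the Leibniz expansion of $M$. So $M_P=\pm M$, with a sign that depends only on $P$ if the times are labeled increasingly. Sign coherence therefore means $M_P\hat M_P\ge0$ for all words and gaps. By continuity, zero gaps are allowed.

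\begin{proposition}[Tridiagonal models]\label{prop:tri}
Let both SLS have identity transitions, tridiagonal state matrices with nonnegative off-diagonal entries, and input vectors that are positive multiples of the first coordinate vector. Suppose that all output rows of both SLS are positive multiples of the first coordinate row, or that all are positive multiples of the last one. Then the pair is compatible, even if $r\ne\hat r$.
\end{proposition}
\begin{proof}
The additive compounds of the $A_j$ have nonnegative off-diagonal entries, so all compounds of $e^{tA_j}$ are entrywise nonnegative for $t\ge0$; cf.~\cite{MS}. The matrix of $\wb$ is nonnegative. On $\Lambda^k$, the matrix of $\wc$ is nonnegative in the first case and has sign $(-1)^{k-1}$ in the second. Hence the word determines a common sign of $M_P$ and $\hat M_P$.
\end{proof}

For the rest of the section, $L=1$ and $r=\hat r\ge3$. We will use the words
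\[
P_k=\wb^k\wc^k\quad(1\le k\le r),\qquad Q_k=\wb^k\wc\,\wb\,\wc^k\quad(1\le k\le r-1).
\]
The first family gives the Hankel minors
\begin{equation}\label{eq:hankel}
M_{P_k}=\det[g(x_i+y_j)],\qquad 0\le x_1<\dots<x_k,\quad 0\le y_1<\dots<y_k .
\end{equation}
By controllability, the vectors $e^{y_1A}B\wedge\dots\wedge e^{y_kA}B$ span $\Lambda^k$. The dual statement follows from observability. Thus $M_{P_k}\not\equiv0$. Likewise $M_{Q_k}\not\equiv0$, even when the middle gap is zero. Indeed, the two middle letters then act as the additive compound of $BC\ne0$, which is nonzero on $\Lambda^k$ for $1\le k\le r-1$.

\begin{lemma}[Reflection]\label{lem:mirror}
If $(g,\hat g)$ is sign coherent, then so is $(g(-\cdot),\hat g(-\cdot))$.
\end{lemma}
\begin{proof}
Conjugate the letters with the flow. They become multiplication by $e^{-sA}B$ and contraction with $Ce^{tA}$, with anticommutator $g(t-s)$ for all real $s,t$. Let $\bar P$ be $P$ with the letters interchanged. The line $\Lambda^r$ is annihilated by every exterior multiplication, just as $\Lambda^0$ is by every contraction. Hence $\bar P$ acts on $\Lambda^r$ as the scalar $M_P$ formed with $g(-\cdot)$. The minor of $\wb^r\bar P\wc^r$ is this scalar times $M_{P_r}$ at the outer times. For generic outer times we have $M_{P_r}\hat M_{P_r}>0$, and the claim follows.
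\end{proof}

\subsection{Sign changes force duality}
Cut a word at an instant at which the level is one. The initial part produces a \emph{state pair} $(x,\hat x)$ of vectors, and the remainder a \emph{costate pair} $(\varphi,\hat\varphi)$ of rows. Examples are $(B,\hat B)$ and $(C,\hat C)$. Any initial part can be joined to any remainder, so sign coherence gives
\begin{equation}\label{eq:pair}
(\varphi x)(\hat\varphi\hat x)\ge0 .
\end{equation}
The letters $\wb,\wc$, separated by a gap $a$, act on level one as
\[
R(a)=e^{aA}\bigl(g(a)I-BCe^{aA}\bigr).
\]
We have $R(a)B=0$ and $CR(a)=0$. If $g(a)\ne0$, the kernel of $R(a)$ is $\R B$ and its range is $\ker C$. A \emph{zigzag} of length $N$, with gap vector $\tau\in(0,\infty)^{2N+1}$, is the product
\[
Z(\tau)=e^{h_NA}R(a_N)e^{h_{N-1}A}\cdots R(a_1)e^{h_0A}.
\]
Its transpose is a zigzag of the transposed system. The next lemma therefore has a counterpart for rows.

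\begin{lemma}[Zigzags]\label{lem:zig}
Let $x\ne0$.
\begin{enumerate}
\item[(i)] If $N\ge r-1$, then $\tau\mapsto[Z(\tau)x]$ is defined and is a submersion at generic $\tau$.
\item[(ii)] A generic segment contains no $\tau$ with $Z(\tau)x=0$ and $e^{h_0A}x\nparallel B$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $d_N\ge1$ be the maximal rank of $(\kappa,\tau)\mapsto\kappa Z(\tau)x$. At a point of maximal rank, let $\mathcal T$ be the range of the derivative, and let $x'=Z(\tau)x\neq0$. Increasing $h_N$ by $h$ applies $e^{hA}$ to both. By controllability we can thus arrange that $x'\nparallel B$ and, if $d_N<r$, that $B\notin\mathcal T$. For generic $a$, the space $R(a)\mathcal T\subseteq\ker C$ then has dimension $\min\{d_N,r-1\}$. Moreover,
\[
CAR(a)x'=g(a)f'(a)-g'(a)f(a)\ne0,\qquad f(a)=Ce^{aA}x',
\]
because $f$ and $g$ are independent by observability. The derivative with respect to the new last gap, taken at zero, therefore leaves $\ker C$. By analyticity, $d_{N+1}\ge\min\{d_N+1,r\}$.

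(ii) Let $x_i$ be the vector to which $R(a_i)$ is applied, and take the first $i$ with $R(a_i)x_i=0$. There are two cases. If $g(a_i)=0=Ce^{a_iA}x_i$, then $a_i$ lies in a discrete set, and the second equation is a nontrivial condition on $h_{i-1}$. Otherwise $x_i\parallel B$ and $i\ge2$. Then $g(-h_{i-1})=0$, so $h_{i-1}$ lies in a discrete set. In addition,
\[
e^{-(a_{i-1}+h_{i-1})A}B\in\operatorname{span}\{B,x_{i-1}\},
\]
which is a nontrivial condition on $a_{i-1}$ since $r\ge3$. The exceptional points thus lie in countably many proper analytic subsets of hyperplanes, and a generic segment misses them.
\end{proof}

Now let $(X,\hat X)(\tau)$ be the state pairs of an initial part that ends with a zigzag. Let $(\Psi,\hat\Psi)(\tau')$ be the costate pairs of a remainder that begins with one. Call $\tau$ \emph{regular} if $[X]$ and $[\hat X]$ are both defined and submersive at $\tau$, and define regular $\tau'$ in the same way. Regularity is preserved when the gap adjacent to the cut is increased.

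\begin{lemma}[One regular zero suffices]\label{lem:coll}
If the pair is sign coherent and $\Psi(\tau')X(\tau)=0$ for some regular $\tau,\tau'$, then $\hat\Sigma$ is a rescaling of $\Sigma$.
\end{lemma}
\begin{proof}
Near this point $\Psi X$ has nonzero gradient, so it changes sign at each of its zeros. By \eqref{eq:pair}, $\hat\Psi\hat X$ vanishes at these zeros.

Choose a slice of dimension $r-1$ through $\tau$ on which both $[X]$ and $[\hat X]$ are local diffeomorphisms. On the slice, $[\hat X]=\mathcal F([X])$ with an analytic local diffeomorphism $\mathcal F$ of projective space. Similarly, $[\hat\Psi]=\mathcal F^*([\Psi])$ on a slice through $\tau'$. Locally, $\varphi x=0$ implies $\mathcal F^*(\varphi)\mathcal F(x)=0$.

Consider a projective line close to a given line through $[X(\tau)]$ in $\ker\Psi(\tau')$. The hyperplanes near $\ker\Psi(\tau')$ that contain it form a family of dimension $r-3$. Their images under $\mathcal F^*$ include $r-2$ independent rows, so $\mathcal F$ maps a piece of this line into a line. In affine charts, the identity $\mathcal F'(x)e\wedge\mathcal F''(x)[e,e]=0$ thus holds on an open set of pairs $(x,e)$. By analyticity it holds for all directions $e$, and $\mathcal F$ maps segments to segments.

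A diffeomorphism between connected open subsets of a real projective space of dimension at least two that maps segments to segments is projective. This is the local fundamental theorem of projective geometry; see \cite{Shiffman}. Hence $\mathcal F([x])=[Sx]$ and $\mathcal F^*([\varphi])=[\varphi S^{-1}]$ with $S$ invertible. Off the slice, $\hat X$ is still annihilated by $\varphi S^{-1}$ for all nearby $\varphi$ with $\varphi X=0$. Therefore
\begin{equation}\label{eq:par}
\hat X\parallel SX,\qquad\text{and likewise}\qquad\hat\Psi S\parallel\Psi .
\end{equation}
These relations hold first locally, and then identically by analyticity.

Varying the last gap gives $e^{h\hat A}Sx\parallel Se^{hA}x$ on an open set of vectors $x$. So the two matrices are proportional, and differentiation at $h=0$ yields $\hat A=S(A+\alpha I)S^{-1}$. When the last gap is zero, $[X]$ fills an open part of the projectivization of $\ker C$, while $\hat X\in\ker\hat C$. Hence $\hat CS\parallel C$. The second relation in \eqref{eq:par} gives $\hat B\parallel SB$ in the same way. Thus $\hat g(t)=ce^{\alpha t}g(t)$, and $c>0$ because $g\hat g\ge0$ for $t>0$.
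\end{proof}

A sign change of a minor need not give a regular zero, since an entire state or costate may pass through zero. The next proof excludes this for the words that we need.

\begin{proposition}[Constant signs]\label{prop:const}
Let the pair be sign coherent but not a rescaling. Then $M_{P_k}$ for $2\le k\le r$ and $M_{Q_k}$ for $2\le k\le r-1$ have constant sign.
\end{proposition}
\begin{proof}
Suppose not, and let $P$ be the first of $P_2,\dots,P_r,Q_2,\dots,Q_{r-1}$ whose minor takes both signs. Write $M_P=\varphi(\theta)e^{hA}B$, where $h$ is the first gap and $\theta$ collects the others. The second letter is $\wb$, so $\varphi(\theta)B=0$. Call a vector function on a segment \emph{oriented} if it is a nonnegative scalar function times a continuous function without zeros.

\emph{Step 1: an oriented costate.} Join points of opposite sign by a polygon with generic vertices, moving a single time on each edge. On some edge $M_P$ changes sign. Reversing time and interchanging the letters preserves $P$ and $M_P$, so we may assume that an input time moves. Expansion along the first column gives
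\[
\varphi(\theta)=\sum_i\pm m_i\,Ce^{(t_i-s_2)A},
\]
with fixed signs, where $m_i$ is the minor without $s_1$ and $t_i$. There are at most $r$ rows $Ce^{t_iA}$, and they are fixed and independent.

For $k\ge3$, the $m_i$ belong to $P_{k-1}$ if $P=P_k$, and to $P_k$ or $Q_{k-1}$ if $P=Q_k$. They have constant sign, so their zeros on the edge have even order. For $P_2$, the $m_i$ are $g(t_1-s_2)$ and $g(t_2-s_2)$, which have no common zero for generic $t_2-t_1$. For $Q_2$, they are
\[
g(t_1-s_2)g(t_2-s_3),\qquad g(t_1-s_2)g(t_3-s_3),\qquad\det[g(t_i-s_j)]_{i,j\in\{2,3\}} .
\]
If $s_3$ moves, the first two have no common zero. If $s_2$ moves, the first and the third have none, because $t_1$ is generic and does not occur in the third. In every case $\varphi$ is oriented on the edge. Let $\theta_0,\theta_1$ be the values of $\theta$ at its endpoints.

\emph{Step 2: inserting zigzags.} With zigzags of length $r$, put
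\[
X=Z(\tau)B,\qquad\Psi=\varphi(\theta)Z(\tau'),\qquad f=\Psi X .
\]
Since $\varphi,\hat\varphi\not\equiv0$, generic $\tau$ and $(\tau',\theta)$ are regular by Lemma~\ref{lem:zig}(i). Set all $a_i=0$ for the moment. If $g(0)\ne0$, then $\varphi R(0)=g(0)\varphi$. We take the earliest gap equal to $h$ and all other gaps of the zigzags equal to zero. If $g(0)=0$, then $R(0)=-BC$. We take the latest gap equal to $h$ and fix the other $h_i$ generically. In both cases $f$ becomes a fixed nonzero multiple of $M_P$. By continuity, $f$ has opposite signs at points $(\tau_0,\tau_0',\theta_0)$ and $(\tau_1,\tau_1',\theta_1)$ with generic $\tau_i,\tau_i'$.

\emph{Step 3: a regular zero.} Pass from the first point to the second along three segments, moving $\theta$, $\tau'$, and $\tau$ in turn. We check that the moving factor of $f$ is oriented on each.

For generic $\tau'$, the left kernel of $Z(\tau')$ is spanned by a row $Ce^{-h_rA}$ that does not annihilate $B$. Since $\varphi B=0$, Step~1 shows that $\Psi$ is oriented on the first segment.

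For generic $\theta$, the row $\varphi(\theta)$ is parallel to no $Ce^{-hA}$. Indeed, such an $h$ would belong to the discrete set where $g(-h)=0$. Moreover, the costate at level two is decomposable, so $\varphi(\theta)\in\operatorname{span}\{\ell_1e^{aA},\ell_2e^{aA}\}$, where $a$ is the first gap in $\theta$ and the rows $\ell_1,\ell_2$ do not depend on $a$. By observability and $r\ge3$, this span does not contain $Ce^{-hA}$ for generic $a$. Lemma~\ref{lem:zig}(ii) for rows now shows that $\Psi$ has no zero on the second segment.

By the same lemma, $X$ has no zero on the third segment, unless $e^{h_*A}B\parallel B$ for some $h_*>0$. In that case take the least such $h_*$. Controllability gives $e^{h_*A}=\kappa I$. If $\kappa>0$, we may reduce the earliest gaps of $\tau_0,\tau_1$ modulo $h_*$, and then $X$ has no zero. If $\kappa<0$, increasing the last gap of a regular $\tau$ by $h_*$ reverses the sign of $f$, which gives a regular zero at once.

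On one of the three segments $f$ changes sign. Only finitely many points of this segment fail to be regular. The parameter of the fixed factor is regular, so we can perturb it until this factor annihilates none of the finitely many corresponding values of the zero-free function. The intermediate value theorem now gives a regular zero of $f$. This contradicts Lemma~\ref{lem:coll}.
\end{proof}

\subsection{Models whose minors have constant signs}
Call $H$ a \emph{parallel} or a \emph{series connection} if, respectively,
\[
H(z)=\sum_{i=1}^r\frac{c_i}{z-p_i}\qquad\text{or}\qquad H(z)=\frac{c}{\prod_{i=1}^r(z-p_i)},
\]
with real $p_i$ and positive $c_i,c$. Put $W_0=1$ and $W_k(t)=\det[g^{(i+j)}(t)]_{i,j=0}^{k-1}$. For $k\le r$ this is a Wronskian of independent analytic functions, so $W_k\not\equiv0$. The function $W_r$ is a multiple of $e^{t\operatorname{tr}A}$. Jacobi's determinant identity gives
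\begin{equation}\label{eq:toda}
W_kW_k''-(W_k')^2=W_{k-1}W_{k+1} .
\end{equation}
These are the Toda equations, for which indefinite signs are known to produce zeros \cite{KY}.

\begin{proposition}[Series or parallel]\label{prop:sp}
Let $r\ge5$, and suppose that the minors listed in Proposition~\ref{prop:const} have constant sign for both $g$ and $g(-\cdot)$. Then $H$ or $-H$ is a parallel or a series connection.
\end{proposition}
\begin{proof}
\emph{Step 1: the poles are real.} By \eqref{eq:hankel} with $k=r$, the determinant $\det[e^{y_1A}B,\dots,e^{y_rA}B]$ has constant sign for increasing $y_j>0$. If $A$ had a nonreal eigenvalue, some function $\ell e^{yA}B$ would alternate in sign at generic points $0<y_0<\dots<y_r$. The determinant with columns $(\ell e^{y_jA}B,e^{y_jA}B)$ is zero. Its expansion along the first row would consist of nonzero terms of one sign, which is impossible.

The logarithmic derivative of $W_k$ therefore tends to the smallest exponent of $W_k$ at $-\infty$, and to the largest at $+\infty$. If $W_k$ has no real zero and $\log|W_k|$ is concave, then $\log|W_k|$ must be affine. With \eqref{eq:toda} we obtain, for $1\le k\le r-1$,
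\begin{equation}\label{eq:zero}
W_{k-1}W_{k+1}\le0\ \text{on }\R\quad\Longrightarrow\quad W_k\text{ has a real zero}.
\end{equation}
Let $\eta_k$ be the sign of $M_{P_k}$ for $k\ge2$, let $\eta_1$ be the sign of $g$ near $+\infty$, and put $\eta_0=1$. Letting the points in \eqref{eq:hankel} coalesce gives $\eta_kW_k\ge0$ on $[0,\infty)$ for $k\ge2$. The determinants of $g(-\cdot)$ are $W_k(-t)$, and we denote their signs by $\check\eta_k$.

\emph{Step 2: $M_{Q_k}$ has sign $\eta_{k-1}$.} The matrix $A$ has one Jordan block for each eigenvalue. In Jordan coordinates, every nonzero minor of $e^{hA}$ is a constant times a power of $h$ times an exponential. Among the minors of order $k-1$, exactly one dominates as $h\to\infty$. It uses the blocks in decreasing order of their eigenvalues, and the upper right corner of the last block used. After positive normalization, the compound of $e^{hA}$ on $\Lambda^{k-1}$ thus tends to a rank-one map $\omega\mapsto(\pi_\infty\omega)\omega_\infty$. Here $\omega_\infty$ and $\pi_\infty$ represent proper invariant subspaces of columns and of rows. By minimality, $B\wedge\omega_\infty\ne0$ and $C\wedge\pi_\infty\ne0$.

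Consequently, for generic gaps, $\pi_\infty$ does not annihilate the states of $\wb^{k-1}$ and $\wb^k\wc$, and the costates of $\wc^{k-1}$ and $\wb\wc^k$ do not annihilate $\omega_\infty$. Join these two initial parts to these two remainders by a long gap. This gives the words $P_{k-1}$, $P_k$, $P_k$, and $Q_k$. The normalized product of the four minors tends to a positive square, which proves the claim.

\emph{Step 3: the case $g(0)\ne0$.} We may assume $g(0)>0$. By \eqref{eq:car}, $\wb\wc\wb=g(0)\wb$. Closing two gaps in $Q_k$ therefore gives $M_{Q_k}=g(0)M_{P_k}$. By Step~2,
\[
\eta_1=\dots=\eta_{r-1}=:\eta,\qquad\text{and likewise}\qquad\check\eta_1=\dots=\check\eta_{r-1}=:\check\eta .
\]
Since $r-3\ge2$, we have $W_{r-3}W_{r-1}\ge0$ on $\R$. Near a zero of $W_{r-2}$, however, the left side of \eqref{eq:toda} with $k=r-2$ would take negative values. So $W_{r-2}$ has no zero, and $\check\eta=\eta$.

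Now $W_{r-2}W_r$ has no zero, so by \eqref{eq:toda} all zeros of $W_{r-1}$ are simple. As $\eta W_{r-1}\ge0$ on $\R$, there are none. By \eqref{eq:zero}, $W_{r-2}W_r>0$. Thus $W_1(t),\dots,W_r(t)$ all have the strict sign $\eta$ for large $t$.

Define a symmetric form on $\R^r$ by $\langle f_1(A)B,f_2(A)B\rangle=Cf_1(A)f_2(A)B$ for polynomials $f_1,f_2$. The $W_k(t)$ are the leading principal minors of its Gram matrix in the basis $A^ie^{tA/2}B$, $0\le i<r$. If $\eta=-1$, the form has exactly one negative square. But then $g(\pm t)<0$ for large $t$, and $g(t)g(-t)\to\infty$. The Gram matrix
\[
\begin{pmatrix}g(t)&g(0)\\ g(0)&g(-t)\end{pmatrix}
\]
of $e^{\pm tA/2}B$ would be negative definite, a contradiction. Hence $\eta=1$ and the form is positive definite. Since $A$ is self-adjoint for this form and $C=\langle B,\cdot\rangle$, the spectral theorem shows that $H$ is a parallel connection.

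\emph{Step 4: the case $g(0)=0$.} Now $\wc\wb=-\wb\wc$. When the middle gap is zero, we therefore have $M_{Q_k}=-M_{P_{k+1}}\not\equiv0$. For $k=1$ the left side is $g(x)g(y)$, so $g$ has constant sign on $(0,\infty)$ and $\eta_2=-1$. Together with Step~2, this gives $\eta_{k-1}\eta_{k+1}=-1$ for $1\le k\le r-1$. The same holds for $\check\eta_k$. By \eqref{eq:zero}, each of $W_1,\dots,W_{r-1}$ has a real zero. We show that such a zero can only be $0$.

By reflection it suffices to exclude $t_0>0$. Take the least $k$ with $W_k(t_0)=0$, and put $x_0=t_0/2$. Form the $k\times k$ Hankel determinant \eqref{eq:hankel} with row points $(x_0,\dots,x_0,x)$ and column points $(x_0,\dots,x_0,y)$, using successive derivatives at the repeated point. Divide it by $(x-x_0)^{k-1}(y-x_0)^{k-1}$ and call the result $E(x,y)$. This function is symmetric and analytic, $\eta_kE\ge0$ for $x,y>0$, and $E(x_0,x_0)=0$.

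By Sylvester's identity, a $2\times2$ minor of the undivided kernel is $W_{k-1}(t_0)$ times a Hankel determinant of order $k+1$. Since $\eta_{k-1}\eta_{k+1}=-1$, it follows that
\[
(x'-x)(y'-y)\bigl(E(x,y)E(x',y')-E(x,y')E(x',y)\bigr)\le0 .
\]
Take $x'=y'=x_0$ and $y<x_0<x$. We obtain $E(x,x_0)E(x_0,y)\le0$, so this product vanishes. Hence $E(\cdot,x_0)\equiv0$. This is a linear relation among $g,\dots,g^{(k-1)}$ whose last coefficient is a nonzero multiple of $W_{k-1}(t_0)$. It contradicts minimality.

Thus $W_1(0)=\dots=W_{r-1}(0)=0$. If $g,\dots,g^{(k-2)}$ vanish at $0$, then $W_k(0)=\pm g^{(k-1)}(0)^k$. By induction, $g(0)=\dots=g^{(r-2)}(0)=0$. So $H$ has a constant numerator, and its poles are real by Step~1.
\end{proof}

\subsection{The classification}
\begin{theorem}[Compatible time-invariant pairs]\label{thm:class}
Let $L=m=p=1$ and $r=\hat r\ge5$, and let Assumption~\ref{ass:min} hold. The pair $(\Sigma,\hat\Sigma)$ is compatible if and only if one of the following holds:
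\begin{enumerate}
\item[(a)] $\hat H(z)=cH(z-\alpha)$ for some $c>0$ and $\alpha\in\R$;
\item[(b)] for some $\varsigma\in\{1,-1\}$, both $\varsigma H$ and $\varsigma\hat H$ are parallel connections;
\item[(c)] for some $\varsigma\in\{1,-1\}$, both $\varsigma H$ and $\varsigma\hat H$ are series connections.
\end{enumerate}
In every other case, the conclusion of Theorem~\ref{thm:crit}(ii) holds.
\end{theorem}
\begin{proof}
Case (a) is Proposition~\ref{prop:resc}. The Lanczos process gives a parallel connection a tridiagonal realization with positive off-diagonal entries and with input and output in the first coordinate. A series connection has a lower bidiagonal realization with unit subdiagonal, input in the first coordinate, and output in the last. A common sign does not affect $M\hat M$. Thus (b) and (c) follow from Proposition~\ref{prop:tri}.

Conversely, suppose that the pair is sign coherent and that (a) fails. By Lemma~\ref{lem:mirror}, the reflected pair has the same two properties. Propositions~\ref{prop:const} and~\ref{prop:sp} apply to both models, since sign coherence is symmetric. So each of $H,\hat H$ is, up to sign, a parallel or a series connection. The signs agree because $g\hat g\ge0$ for $t>0$. The types agree because $M_{P_2}$ is nonnegative for parallel and nonpositive for series connections. Theorem~\ref{thm:crit}(ii) completes the proof.
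\end{proof}

\section{Duality for switched models}\label{sec:sw}
Proposition~\ref{prop:tri} shows that switching alone does not remove the exceptional families. Two independent inputs do remove them, and so does a single oscillatory mode.

\begin{theorem}[Necessity of duality]\label{thm:sw}
Let Assumption~\ref{ass:min} hold, and let all transition matrices of both SLS be invertible. Suppose that either
\begin{enumerate}
\item[(i)] every mode of $\Sigma$ is right invertible and has $\operatorname{rank}B_j\ge2$, or
\item[(ii)] $m=p=1$, $r=\hat r\ge3$, and no eigenvalue of $A_1$ with maximal real part is real.
\end{enumerate}
Then the pair is compatible if and only if $\hat\Sigma$ is a rescaling of $\Sigma$. If it is not a rescaling, the conclusion of Theorem~\ref{thm:crit}(ii) holds.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:resc} and Theorem~\ref{thm:crit}(ii), it suffices to derive \eqref{eq:resc} from sign coherence.

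(i) Fix $\sigma$. For generic $s<t$, the matrices $\mathbf g=g_\sigma(t,s)$ and $\hat{\mathbf g}=\hat g_\sigma(t,s)$ are nonzero. Minors of order one give $(w^\T\mathbf gv)(w^\T\hat{\mathbf g}v)\ge0$ for all $v,w$. Hence $\hat{\mathbf g}v$ is a nonnegative multiple of $\mathbf gv$ whenever $\mathbf gv\ne0$, and the same holds for rows. The two multiples agree when $w^\T\mathbf gv\ne0$. Therefore $\hat g_\sigma(t,s)=\kappa(t,s)g_\sigma(t,s)$ with $\kappa>0$.

Take generic times $s_1,s_2<t_1,t_2$ and generic $w_1,w_2,v_2$. Put $g_{ij}=w_i^\T g_\sigma(t_i,s_j)v_j$ and $\kappa_{ij}=\kappa(t_i,s_j)$. By observability and $\operatorname{rank}B_j\ge2$, the two rows $w_i^\T g_\sigma(t_i,s_1)$ are independent. So $(g_{11},g_{21})$ runs through $\R^2$ as $v_1$ varies, while $g_{12}g_{22}\ne0$. The inequality
\[
(g_{11}g_{22}-g_{12}g_{21})(\kappa_{11}\kappa_{22}g_{11}g_{22}-\kappa_{12}\kappa_{21}g_{12}g_{21})\ge0
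\]
then forces
\begin{equation}\label{eq:cross}
\kappa_{11}\kappa_{22}=\kappa_{12}\kappa_{21}.
\end{equation}
For $\sigma\equiv j$, the function $\kappa$ depends only on $t-s$ and is locally analytic, so \eqref{eq:cross} gives $\kappa=c_je^{\alpha_j(t-s)}$. Uniqueness of minimal realizations yields $\hat r=r$ and the first three relations in \eqref{eq:resc}. Choose coordinates with $S_j=I$.

Now let $\sigma$ switch once, from $j$ to $i$ at time $t_*$. Apply \eqref{eq:cross} with $s_1,s_2<t_1<t_*<t_2$, and then with $s_1<t_*<s_2<t_1,t_2$. We find
\[
\kappa(t,s)=k_{i,j}c_i\,e^{\alpha_i(t-t_*)+\alpha_j(t_*-s)}\qquad(s<t_*<t)
\]
with a constant $k_{i,j}>0$. Hence $C_ie^{xA_i}(\hat K_{i,j}-k_{i,j}K_{i,j})e^{yA_j}B_j=0$ for all $x,y$, and minimality gives the last relation.

(ii) Let $\mathcal E$ be the sum of the generalized eigenspaces of $A_1$ whose eigenvalues do not have maximal real part. For $x\notin\mathcal E$ and generic $\varphi$, the function $h\mapsto\varphi e^{hA_1}x$ changes sign on $(0,\infty)$. Indeed, its leading term is $h^de^{ah}$ times a nonzero trigonometric sum without constant term. Apply this to $X=Z(\tau)B_1$ and $\Psi=C_1Z(\tau')$, with zigzags of length $r$ in mode~1. We obtain a regular zero, and Lemma~\ref{lem:coll} shows that mode~1 of $\hat\Sigma$ is a rescaling of mode~1 of $\Sigma$. Choose coordinates with $S_1=I$. Then $\hat\Psi$ is a positive multiple of $\Psi$.

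Let $(x,\hat x)$ be any state pair in mode~1, possibly produced with switching, such that $x\notin\mathcal E$. As above, $\Psi(\tau')x=0$ at some regular $\tau'$. By \eqref{eq:pair}, $(\varphi x)(\varphi\hat x)\ge0$ on an open set of rows that meets the annihilator of $x$. Hence $\hat x$ is a nonnegative multiple of $x$. For each $j$, choose the coordinates of $\hat\Sigma$ in mode $j$ such that $\hat K_{1,j}=K_{1,j}$. Appending a switch to mode~1 shows that
\begin{equation}\label{eq:pos}
\hat x\in[0,\infty)\,x\quad\text{for all state pairs in mode $j$ with }K_{1,j}x\notin\mathcal E .
\end{equation}
Apply \eqref{eq:pos} to $Z(\tau)B_j$, with zigzags in mode $j$. This gives the first relation in \eqref{eq:par} with $S=I$, and hence $\hat A_j=A_j+\alpha_jI$ and $\hat C_j\parallel C_j$. Applying it to $e^{hA_j}B_j$ shows that $\hat B_j$ is a positive multiple of $B_j$. Since $g_j\hat g_j\ge0$ for $t>0$, the row $\hat C_j$ is a positive multiple of $C_j$.

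Finally, apply \eqref{eq:pos} in mode $i$ to $K_{i,j}Z(\tau)B_j$. We get $\hat K_{i,j}x\in(0,\infty)K_{i,j}x$ on an open set of vectors $x$, so $\hat K_{i,j}$ is a positive multiple of $K_{i,j}$. Absorbing the factor of $\hat B_j$ into $S_j$ gives \eqref{eq:resc}.
\end{proof}

\section{An exceptional family of order four}\label{sec:ex}
The assumption $r\ge5$ entered only in Step~3 of Proposition~\ref{prop:sp}. It is nevertheless needed.

\begin{proposition}[Order four]
There is a continuum of pairwise compatible, controllable and observable models with $L=m=p=1$ and $r=4$, no two of which satisfy (a), (b), or (c) of Theorem~\ref{thm:class}.
\end{proposition}
\begin{proof}
For $0<c<1$, let $B=C^\T=e_1$ and
\[
A=\begin{pmatrix}0&0&0&-c\\1&0&1&0\\0&1&0&1\\0&0&1&0\end{pmatrix}.
\]
The characteristic polynomial is $\chi(z)=z^4-2z^2+c=(z^2-\rho_+)(z^2-\rho_-)$, with $\rho_\pm=1\pm\sqrt{1-c}$. Direct multiplication verifies that
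\[
\chi(z)(zI-A)^{-1}=\begin{pmatrix}
z^3-2z&-c&-cz&-c(z^2-1)\\
z^2-1&z(z^2-1)&z^2-c&(1-c)z\\
z&z^2&z^3&z^2-c\\
1&z&z^2&z(z^2-1)\end{pmatrix}.
\]
For $d\le\rho_+$, the functions $1/\chi$ and $(z^2-d)/\chi$ have nonnegative coefficients in their expansions at infinity. Hence, for $t\ge0$, the last three rows of $e^{tA}$ are nonnegative, and the off-diagonal entries of its first row are nonpositive.

The remaining entry is the impulse response $g_c$, with transfer function
\[
\frac{z^3-2z}{\chi(z)}=\frac1z-\frac{c}{z\chi(z)}.
\]
There is no cancellation, so the realization is minimal. The second formula shows that $g_c$ decreases strictly from $1$ to $-\infty$ on $[0,\infty)$. Let $t_c$ be its positive zero.

The second additive compound of $A$ has nonnegative off-diagonal entries, as is usual for a negative cyclic feedback. So all minors of $e^{tA}$ of order two are nonnegative. Moreover, $\det e^{tA}=1$, and $JAJ=-A$ for $J=\operatorname{diag}(1,-1,1,-1)$. The minor of $e^{tA}$ that omits row $i$ and column $j$ therefore equals $(e^{tA})_{ji}$.

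Expand $M_P$ in the coordinate basis of the exterior algebra. The letters insert or remove the index $1$, with coefficient $1$. Thus the adjacent letters decide whether this index is present at either end of a gap. Each gap consequently contributes either a factor whose sign is fixed by $P$, or the factor $g_c$ evaluated at that gap. Which of the two occurs depends only on $P$.

The functions $t\mapsto g_c(t_ct)$ all change sign exactly at $t=1$ on $(0,\infty)$. They are therefore pairwise sign coherent, and compatible by Theorem~\ref{thm:crit}(i). Their sign change excludes (b) and (c). Their poles $\pm t_c\sqrt{\rho_\pm}$ are symmetric about zero, and $\rho_+/\rho_-$ determines $c$. This excludes (a). Multiplying any finitely many of them by a common decaying exponential gives stable examples.
\end{proof}

\section{Conclusion}
The commutativity result of \cite{KMUV} has a converse. Under the hypotheses of Theorem~\ref{thm:sw}, a reduced optimality system can be uniquely solvable for all configurations only if its state and adjoint equations are dual up to positive time weights. For minimal time-invariant scalar models of a common order of at least five, Theorem~\ref{thm:class} shows that the only further possibilities are the parallel and the series connections. By Remark~\ref{rem:both}, this rigidity comes from imposing input and output constraints together.

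Our examples of nonuniqueness use a large MY parameter and a rapidly oscillating input reference. They do not rule out mismatched models on a restricted set of configurations. We have not classified scalar pairs of different orders or of order at most four, nor scalar switched pairs without an oscillatory mode. For these, Theorem~\ref{thm:crit} gives an exact criterion, but not an explicit list.

\end{document}
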